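# Observer-Aware Planning Without Knowing What the Observer Saw

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an Observer-Aware Markov Decision Process (OAMDP), rewards depend on an observer's belief about the agent's type. Existing approximation algorithms for OAMDPs require the agent to know everything the observer has seen. We study a passive Bayesian observer whose signals are private, so that the agent holds only a distribution over its beliefs. We assume that rewards are Hölder continuous in the belief, and that each transition is either always hidden or shows the state with probability at least $p$. We give an additive $\epsilon$-approximation algorithm that, for fixed $p$, $\epsilon$ and number of types, runs in time quasi-polynomial in the input size and the horizon. It rests on a new law of large numbers: polylogarithmically many simulated observers remain representative even when the planner watches them and adapts to them. Under the Exponential Time Hypothesis, quasi-polynomial time is necessary, already for two types and a plain legibility reward. Under the same hypothesis, neither of the powers $1/p$ and $1/\epsilon^2$ in the exponent of our running time can be lowered.

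## 1 INTRODUCTION

An agent that communicates through its behavior rarely knows how much of that behavior was noticed. Consider a warehouse robot that swings wide around a shelf to show a nearby worker which aisle it will enter. The worker looks up only occasionally, and the robot cannot tell when. The worker may now be convinced, misled or unaware, and the robot must choose its next move for all three cases at once.

The Observer-Aware Markov Decision Process (OAMDP) [Miura and Zilberstein, 2021] models tasks whose rewards depend on an observer's belief. Miura et al. [2024] gave its first approximation algorithms. They show that the state and the observer's belief form a sufficient statistic, and they discretize that belief. They also note that it is really a second-order belief, attributed to the observer by the agent. It is a single point because the agent knows what the observer saw. Lepers et al. [2025] allow the observer to miss parts of the trajectory, but still give the agent access to the observer's signals.

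When the signals are private, the second-order belief is a distribution over the belief simplex. It has no fixed dimension, even with two types. The problem is then an interactive POMDP [Gmytrasiewicz and Doshi, 2005], and both grids over distributions and standard particle bounds lead to running times exponential in the horizon.

In this paper, we give what is to our knowledge the first quasi-polynomial approximation scheme for this setting. It applies to passive Bayesian observers and Hölder-continuous rewards, provided that every transition is either always hidden or shows the state with probability at least $p$. Let $k$ be the number of types, and let $L$ be the logarithm of the problem size, including the horizon and $1/\epsilon$.

- **A law of large numbers under adaptive control (Theorem 1).** A planner that sees $M$ simulated observers could try to exploit their sampling errors. We prove that it cannot do so by more than $\epsilon$ once $M$ is of order $k^4L^4/\epsilon^2$, provided the simulation runs slightly behind the agent.
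- **An approximation scheme (Theorem 2).** Planning against these simulated observers gives an $\epsilon$-optimal policy in time $\exp(O(k^4L^5(k+L/p)/\epsilon^2))$. Likelihoods may be zero, and the belief update need not be Lipschitz or forgetful. Corollary 1 covers undiscounted problems with positive costs.
- **Lower bounds (Theorem 3).** Under the Exponential Time Hypothesis (ETH), time $\exp(\Omega(L^2/p))$ is necessary for two types and constant $\epsilon$. The powers of $1/p$ and $1/\epsilon$ in our exponent are each optimal.

## 2 BACKGROUNDS AND NOTATIONS

### 2.1 OAMDPS WITH PRIVATE SIGNALS

**Definition.** A *private-signal OAMDP* is a tuple $\langle S,A,T,\gamma,s_0,\Theta,b_0,\Omega,O,\tau,R\rangle$ where:

- $S,A,T,\gamma$ describe a finite discounted MDP with initial state $s_0$.
- $\Theta$ is a set of $k$ types, and $b_0$ is the observer's prior.
- $\Omega$ is a finite set of signals containing a blank signal $\bot$. After a transition $e=(s,a,s')$, the observer receives an independent draw from $O(\cdot|e)$.
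- $\tau_\theta(s',o|s)$ is the probability, according to the observer, that type $\theta$ moves from $s$ to $s'$ and emits $o$. A typical choice is $\sum_a\pi_\theta(a|s)T_\theta(s,a,s')O(o|s,a,s')$. As in OAMDPs, $T_\theta$ may differ from $T$.
- $R(s,a,b)\in[0,1]$ is a belief-dependent reward.

The observer's belief $b_t$ is the normalization of

$$\tilde b_t(\theta)=b_0(\theta)\sum_{x_1,\dots,x_t\in S}\ \prod_{i=1}^t\tau_\theta(x_i,o_i|x_{i-1}),\qquad x_0=s_0. \tag{1}$$

We assume that the normalizer is almost surely positive, as Bayes' rule requires.

The agent sees states and its own actions, but no signals. A policy may be randomized and history dependent. Its normalized value is

$$V^\pi=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t,b_t),$$

and $V^*=\sup_\pi V^\pi$.

### 2.2 ASSUMPTIONS

A signal $o\ne\bot$ *reveals* a state $x$ if $\tau_\theta(s',o|s)=0$ for all $\theta$, $s$ and $s'\neq x$. A transition $e$ is *hidden* if $O(\bot|e)=1$.

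**A1** Every feasible transition is hidden or emits a revealing signal with probability at least $p>0$.

**A2** For some $\Lambda\ge1$, $|R(s,a,b)-R(s,a,b')|\le\Lambda\|b-b'\|_1^{1/2}$. Moreover, $R$ can be evaluated to a given precision in polynomial time.

An ordinary OAMDP satisfies A1 with $p=1$, as does an observer who sees states but gets only noisy evidence about actions. A1 also covers the mazes of Lepers et al. [2025], which have hidden cells and cells visible with probability $p$. The agent may remain hidden for arbitrarily long, and the other signals are unrestricted. After rescaling, A2 covers total variation distance, Euclidean distance and entropy.

Probabilities are given as explicit tables of rationals, and $N\ge3$ denotes the input length. In particular, positive entries are at least $2^{-N}$. For an accuracy $\epsilon\in(0,1)$, let

$$L=\ln\frac{N\Lambda}{\epsilon(1-\gamma)}.$$

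## 3 PROPERTIES OF PRIVATE-SIGNAL OAMDPS

### 3.1 EVIDENCE AS A SUM OF LOCAL TERMS

Fix a horizon $H$ and a tolerance $\eta\in(0,1/2)$, and set $m=\lceil p^{-1}\ln(H/\eta)\rceil$. Divide the non-hidden transitions of a trajectory into consecutive *blocks* of $m$ transitions.

The *record* $U_i$ of block $i$ lists its $m$ pairs of time and signal. Given the trajectory, the records are independent, with laws $P_i$ known to the agent. Let $\mathcal U$ contain all possible records and a start symbol $U_0=u_0$. Then $|\mathcal U|\le(H|\Omega|)^m+1$.

**Proposition 1.** *Under A1–2, there are a group $G=\mathbb Z_q^k$ with $\ln q=O(\ln(NH\Lambda/\eta))$, $G$-valued maps $w$ and $w_t$, and functions $f_{s,a}:G\to[0,1]$ with the following property. Consider a feasible trajectory of length $t\le H$ with $r$ complete blocks, and let $Z$ be the record of its incomplete block. For all $s,a$, with expectations over the signals,*

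$$\Big|\,\mathbb E\,R(s,a,b_t)-\mathbb E\,f_{s,a}\Big(\sum_{i=1}^rw(U_{i-1},U_i)+w_t(U_r,Z)\Big)\Big|\le3\eta. \tag{2}$$

*All these maps are computable in time polynomial in $N,H,m,\Lambda$ and $1/\eta$.*

*Proof.* See Appendix A.1. □

Here $w$ is a vector of rounded log-likelihoods. It involves two blocks because the meaning of a sighting depends on the previous sighting.

### 3.2 A LAW OF LARGE NUMBERS UNDER ADAPTIVE CONTROL

We will estimate the second expectation in (2) with simulated observers, called *particles*. The difficulty is that the planner sees the particles. Its choices then depend on the sample, and it has $H$ opportunities to reinforce a favorable error. Bounding each step separately requires polynomially many particles in $H$, and hence an exponentially large planning problem.

We treat this difficulty in a general setting. Let $G$ be a finite abelian group, let $\mathcal U$ be a finite set with an element $u_0$, and let $w:\mathcal U^2\to G$. Let $\Phi$ be a finite family of functions $G\to[0,1]$ that is closed under translation. Let $(\mathcal F_i)$ be a filtration, with $\mathcal F_i=\mathcal F_0$ for $i<0$. For each $i\ge1$, suppose that:

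- a controller chooses an $\mathcal F_{i-4}$-measurable distribution $P_i$ on $\mathcal U$;
- the particle records $U_i^1,\dots,U_i^M$ are $\mathcal F_i$-measurable and, given $\mathcal F_{i-1}$, independent with law $P_i$.

Thus the controller sees all particles, but commits to its choices a few blocks ahead of them. Let $P_0$ be the point mass at $u_0$, let $U_0^j=u_0$, and put $X_n^j=\sum_{i=1}^nw(U^j_{i-1},U^j_i)$.

Now hold the realized $P_i$ and the particles fixed, and draw fresh independent records $U_i\sim P_i$. For $z\in\mathcal U$, define

$$\begin{aligned}
\mu_n(z)&=\text{law of }\ \textstyle\sum_{i=1}^{n+1}w(U_{i-1},U_i)+w(U_{n+1},z),\\
\hat\mu_n(z)&=\text{law of }\ X_n^j+w(U_n^j,U_{n+1})+w(U_{n+1},z),\quad j\text{ uniform}.
\end{aligned}$$

**Theorem 1.** *Let $\eta,\delta\in(0,1)$, $\sigma=96\ln|G|+64$, and*

$$M\ge4\sigma^3\eta^{-2}\ln(10H^2|\Phi|/\delta). \tag{3}$$

*For every controller, with probability at least $1-\delta$, all $1\le n\le H$ satisfy*

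$$\sum_zP_{n+2}(z)\max_{f\in\Phi}\big|\langle\hat\mu_n(z)-\mu_n(z),f\rangle\big|\le\eta.$$

*Proof.* See Appendix A.2. □

The bound does not depend on $|\mathcal U|$, and it needs no continuity or mixing assumption.

The proof runs the sampling errors backward through earlier blocks, which the controller can no longer change. This yields martingales. An exact identity then expresses the final error as a combination of these martingales. Their variances and the total size of their coefficients are both bounded by sums of entropy increments, which telescope to $O(\ln|G|)$.

## 4 APPROXIMATION ALGORITHM

### 4.1 VALUE ITERATION OVER DELAYED PARTICLES

We define a finite, fully observable *particle MDP*. Its state consists of the time $t$, the domain state $s$, a queue of time-stamped transitions, and $M$ pairs $(X^j,U^j)\in G\times\mathcal U$. Initially the queue is empty and every pair is $(0,u_0)$. Algorithm 1 gives its transitions.

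**Algorithm 1** One step of the particle MDP under action $a$

1. Draw $s'\sim T(s,a,\cdot)$ and increment $t$.
2. If $(s,a,s')$ is not hidden, append it to the queue with its time.
3. If the queue contains $4m$ transitions, remove the oldest $m$. Independently for each $j$:
   - draw a record $u$ for the removed block;
   - set $X^j\leftarrow X^j+w(U^j,u)$, and then $U^j\leftarrow u$.

The reward $\hat r_t(a)$ is the second expectation in (2), with the removed blocks supplied by a uniformly chosen particle. The expectation over the signals of the queued transitions is computed exactly by enumeration.

Our algorithm, *Particle-VI*, solves this MDP by backward induction over $H$ steps. The agent executes the resulting policy by simulating the particles with its own random bits. It acts arbitrarily after time $H$.

### 4.2 THEORETICAL GUARANTEES

Let $r_t(a)$ be the expectation of $R(s_t,a,b_t)$ given the trajectory. Nothing the agent sees depends on the real signals. Therefore $r_t(a)$ is also its expected reward given all its information, including the particles.

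Take $\Phi$ to be the set of translates of the functions $f_{s,a}$, so that $|\Phi|\le|S||A||G|$. Take the smallest $M$ satisfying (3).

**Proposition 2.** *Under A1–2 and any policy of the particle MDP, with probability at least $1-\delta$, we have $|\hat r_t(a)-r_t(a)|\le4\eta$ for all $t<H$ and all $a$.*

*Proof.* After time $H$, discard the incomplete block and continue the simulation with dummy blocks whose record is always $u_0$. Let $\mathcal F_i$ contain everything that happens before the draws for block $i+1$. Those draws occur only once block $i+4$ is complete. Hence $P_{i+4}$ is $\mathcal F_i$-measurable, and Theorem 1 applies.

If no block has been removed by time $t$, then $\hat r_t(a)$ equals the second expectation in (2). Otherwise, suppose $n\ge1$ blocks have been removed. The queue then holds blocks $n+1,n+2,n+3$ and an incomplete block. Condition on $U_{n+2}=z$, $U_{n+3}$ and $Z$. The remaining terms $w(z,U_{n+3})+w_t(U_{n+3},Z)$ only translate $f_{s,a}$, so they leave it in $\Phi$. By Theorem 1, $\hat r_t(a)$ is within $\eta$ of the second expectation in (2). Proposition 1 adds $3\eta$. □

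**Theorem 2.** *Under A1–2, Particle-VI computes an estimate of $V^*$ within $\epsilon$ and a finite-memory randomized policy with $V^\pi\ge V^*-\epsilon$. The computation is deterministic and takes time*

$$\exp\!\Big(O\Big(\frac{k^4L^5\,(k+L/p)}{\epsilon^2}\Big)\Big). \tag{4}$$

*Proof.* Set $\eta=\delta=\epsilon/12$ and $H=\lceil\ln(1/\eta)/(1-\gamma)\rceil$. Consider any policy of the particle MDP. By Proposition 2, its normalized value there differs from its real value by at most $4\eta+\delta+\gamma^H\le\epsilon/2$.

Every policy of the original problem is a history-dependent policy of the particle MDP that ignores the particles. Backward induction is optimal among all history-dependent policies, so both guarantees follow.

We have $\ln|G|=O(kL)$, $M=O(k^4L^4/\epsilon^2)$ and $\ln|\mathcal U|=O(L^2/p)$. The queue has $\exp(O(L^2/p))$ possible values. The number of states is therefore $\exp(O(M(kL+L^2/p)))$. Constructing and solving the MDP takes time polynomial in this bound. □

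The method also applies to the undiscounted, cost-based problems (OASSPs) on which Miura et al. [2024] run their experiments.

**Corollary 1.** *Consider an undiscounted problem satisfying A1, with absorbing cost-free goal states. Suppose that the costs elsewhere lie in $[c,1]$, with $c>0$, and satisfy A2. Suppose that from every state some policy reaches a goal in at most $D$ expected steps, where $D\geq1$. Then a policy of expected total cost at most $1+\epsilon$ times the optimum can be computed in time (4), with $\epsilon$ replaced by $c\epsilon$ and $L=\ln(N\Lambda D/(c\epsilon))$.*

*Proof.* See Appendix A.3. □

## 5 LOWER BOUNDS

Call an instance a *glancing instance* if it has two types, deterministic dynamics, the legibility reward $R=b(\theta_1)$, and an observer who at each step sees the state with probability $p$ and otherwise receives $\bot$.

**Theorem 3.** *Assume ETH.*

*(a) There is an absolute constant $c>0$ such that, for every fixed rational $p\in(0,1/2]$, no algorithm estimates $V^*$ within $1/10$ on glancing instances in time $\exp(cL^2/p)$.*

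*(b) When $p$ is part of the input, no algorithm does so in time $\exp(L^Cp^{-1+c})$, for any constants $C,c>0$.*

*(c) On two-type instances satisfying A1–2 with $p=1$, no algorithm estimates $V^*$ within $\epsilon$ in time $\exp(L^C\epsilon^{-2+c})$, for any constants $C,c>0$.*

*Proof.* See Appendix A.4. □

The hardness in (a) and (b) is caused by privacy. If the agent saw the signals, it could plan with the time, the state, the last sighting with its time, and the rounded log-odds. These take polynomially many values in $N$ and $H$. With private signals, two consecutive glances act as a spot check on two earlier decisions, and the agent does not know which two.

## 6 RELATED WORK

The closest works are Miura et al. [2024] and Lepers et al. [2025]. In both, the agent can compute the observer's belief. Our model removes that ability while keeping the observer passive.

Simulating another agent's possible beliefs is the idea behind the interactive particle filter [Doshi and Gmytrasiewicz, 2009]. Planning in an MDP whose states are particle sets is analyzed by Lim et al. [2023]. Their bound requires a number of particles that grows at least linearly with the planning depth. Du et al. [2021] show that polynomially many particles suffice in stable linear systems. Theorem 1 gives polylogarithmic dependence on the horizon for a different class, in which the hidden quantity accumulates and need never be forgotten. Ben-Eliezer and Yogev [2020] study sampling against an adaptive adversary, for samples drawn from a stream of items.

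Golowich et al. [2022] and Dobson et al. [2026] give quasi-polynomial algorithms for POMDPs whose observations are informative to the planner about the hidden state. Our planner receives no observation of the accumulated evidence, so their assumptions fail here. Approximation schemes for utilities of sums of independent variables [Li and Deshpande, 2011, Li and Yuan, 2013] use regularity of the utility or relax a threshold. Theorem 1 allows arbitrary bounded functions on a finite group, and dependence between neighboring summands.

Our proofs borrow several ideas. Bounding the effect of a shift by an entropy increment is familiar from random walks [Erschler and Karlsson, 2010, Benjamini et al., 2015]. Splitting a second difference between two smoothing factors is used in local limit theorems [Röllin and Ross, 2015]. Identity (7) is the defect telescoping of contraction theory [Sz.-Nagy and Foias, 1970]. The lower bound in (a) follows the pattern of grouping variables and repeating a random test, as in Aaronson et al. [2014] and Golowich et al. [2022].

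## 7 CONCLUSION

An agent can plan near-optimally for a passive Bayesian observer without knowing what that observer saw. Under A1–2, and for fixed $k$, $p$ and $\epsilon$, this takes quasi-polynomial time, which is unavoidable under ETH.

Our contribution is a complexity result, and the constants are too large for exhaustive Particle-VI to be practical. Proposition 2 holds for every policy, so it also applies when the particle MDP is searched heuristically. We leave open the gap between $L^2$ and $L^6$ in the exponent, and the case of observers whose signals never reveal the state exactly.

## References

S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *CCC*, 2014.

N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7, 1986.

O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. In *PODS*, 2020.

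I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43, 2015.

I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54, 2007.

O. Dobson, V. Jog, and C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.

P. Doshi and P. Gmytrasiewicz. Monte Carlo sampling methods for approximating interactive POMDPs. *JAIR*, 34, 2009.

S. Du, W. Hu, Z. Li, R. Shen, Z. Song, and J. Wu. When is particle filtering efficient for planning in partially observed linear dynamical systems? In *UAI*, 2021.

A. Erschler and A. Karlsson. Homomorphisms to ℝ constructed from random walks. *Annales de l'Institut Fourier*, 60, 2010.

P. Gmytrasiewicz and P. Doshi. A framework for sequential planning in multi-agent settings. *JAIR*, 24, 2005.

N. Golowich, A. Moitra, and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

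R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63, 2001.

S. Lepers, V. Thomas, and O. Buffet. Observer-aware probabilistic planning under partial observability. arXiv:2502.10568, 2025.

J. Li and A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. In *FOCS*, 2011.

J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. In *STOC*, 2013.

M. Lim, T. Becker, M. Kochenderfer, C. Tomlin, and Z. Sunberg. Optimality guarantees for particle belief approximation of POMDPs. *JAIR*, 77, 2023.

S. Miura, O. Buffet, and S. Zilberstein. Approximation algorithms for observer aware MDPs. In *UAI*, 2024.

S. Miura and S. Zilberstein. A unifying framework for observer-aware planning and its complexity. In *UAI*, 2021.

C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 43, 1991.

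A. Röllin and N. Ross. Local limit theorems via Landau–Kolmogorov inequalities. *Bernoulli*, 21, 2015.

B. Sz.-Nagy and C. Foias. *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

## A PROOFS

### A.1 PROOF OF PROPOSITION 1

With probability at least $1-He^{-pm}\ge1-\eta$, every complete block contains a revealing signal. Assume this event. Let $t_i$ be the time of the last revealing signal in block $i$, and let $t_0=0$.

Every nonzero term in (1) passes through the revealed state at each time $t_i$. Hence

$$\tilde b_t(\theta)=F_1(\theta)\cdots F_{r+1}(\theta).$$

For $i\le r$, the factor $F_i(\theta)$ is the likelihood of the signals in $(t_{i-1},t_i]$, starting from the state known at time $t_{i-1}$. The last factor is $b_0(\theta)$ times the corresponding likelihood for $(t_r,t]$.

Times not listed in a record carry $\bot$. Thus $F_i$ is a function of $(U_{i-1},U_i)$, and $F_{r+1}$ is a function of $(t,U_r,Z)$. Each is computed by the forward algorithm.

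Set

$$\beta=\frac{\eta^2}{4\Lambda^2},\qquad\alpha=\frac\beta{H+1},\qquad\vartheta=\frac{\beta\,2^{-N(H+1)}}k.$$

Let coordinate $\theta$ of $w(U_{i-1},U_i)$ be a nonnegative integer within 1 of $-\alpha^{-1}\ln\max\{F_i(\theta),\vartheta\}$. Define $w_t$ from $F_{r+1}$ in the same way. On all other arguments, set these maps to zero. Take $q$ to be the least integer above $(H+1)(1+\alpha^{-1}\ln(1/\vartheta))$, so that the sum in (2) never wraps around.

For $x\in G$, let $b^x(\theta)\propto e^{-\alpha x_\theta}$, using representatives in $\{0,\dots,q-1\}$. We compare $b_t$ with $b^x$, where $x$ is the sum in (2).

- All positive factors, and the normalizer of (1), are at least $2^{-N(H+1)}$. The floor $\vartheta$ therefore affects only types of zero likelihood. It gives them total weight at most $\beta$ times the normalizer, which moves the belief by at most $2\beta$ in $\ell_1$.
- Rounding changes each log-weight by at most $\beta$, which moves the belief by at most a further $2\beta$.

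By A2, the reward changes by at most $\Lambda\sqrt{4\beta}=\eta$. Let $f_{s,a}(x)\in[0,1]$ be a rational within $\eta$ of $R(s,a,b^x)$. Together with the exceptional event, the error is at most $3\eta$. □

### A.2 PROOF OF THEOREM 1

**Notation.** Let $h=\ln|G|$. We write $\mathbb E$ for expectation over the controlled process. We write $\mathrm E$ for averages over fresh independent draws, with all $P_i$ held fixed.

Signed measures on $G$ are multiplied by convolution, and $[g]$ is the point mass at $g$. Put $|\rho|_\Phi=\max_{f\in\Phi}|\langle\rho,f\rangle|$. Closure under translation gives

$$|\rho\rho'|_\Phi\le|\rho|_\Phi\|\rho'\|_1. \tag{5}$$

For a probability measure $\rho$, let $d_\rho(g)=\|[g]\rho-\rho\|_1$. This function is even and subadditive, and it is unchanged when $\rho$ is reflected. Let $\operatorname{Ent}(\rho)\in[0,h]$ denote entropy.

**Lemma 1.** *If $\nu,\rho$ are probability measures and $Y,Y'\sim\nu$ are independent, then*

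$$\mathrm E\,d_\rho(Y-Y')^2\le8\big(\operatorname{Ent}(\nu\rho)-\operatorname{Ent}(\rho)\big).$$

*Proof.* By the triangle inequality, the left side is at most $4\,\mathrm E\|[Y]\rho-\nu\rho\|_1^2$. Pinsker's inequality bounds this by $8\,\mathrm E\,\mathrm{KL}([Y]\rho\,\|\,\nu\rho)$, which equals the right side. □

Define

$$\Delta(u,v,v',z)=w(u,v)+w(v,z)-w(u,v')-w(v',z),$$

$$\nu_i=\mathrm E_{v\sim P_i}\,[\,w(U_{i-1},v)+w(v,U_{i+1})\,].$$

The probability measure $\nu_i$ is a function of the fresh records $U_{i-1}$ and $U_{i+1}$. Let $\Delta_i=\Delta(U_{i-1},v,v',U_{i+1})$ with independent $v,v'\sim P_i$. Given those two records, $\Delta_i$ is the difference of two independent draws from $\nu_i$.

**Operators.** A *vector of level $i$* is a map $\varphi$ from $\mathcal U$ to signed measures on $G$. Its seminorm is $\|\varphi\|=(\mathrm E_{v\sim P_i}|\varphi(v)|_\Phi^2)^{1/2}$. Define

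$$(K_i\varphi)(z)=\mathrm E_{v\sim P_i}\,\varphi(v)[w(v,z)],\qquad(K_i^*\psi)(v)=\mathrm E_{z\sim P_{i+1}}\psi(z)[-w(v,z)].$$

The operator $K_i$ maps level $i$ to level $i+1$, and $K_i^*$ maps back. By (5), neither increases the seminorm. Put

$$\Pi_{l,i}=K_{i-1}\cdots K_l,\qquad\Pi^*_{l,i}=K_l^*\cdots K_{i-1}^*,\qquad Q_l=I-K_{l-1}K_{l-1}^*,$$

where empty products are the identity.

**Decomposition of the error.** Particle $j$ defines a vector $\varphi_i^j(z)=[X_i^j+w(U_i^j,z)]$ of level $i+1$. Let

$$\zeta_i^j=\varphi_i^j-K_i\varphi_{i-1}^j,\qquad\zeta_i=\frac1M\sum_j\zeta_i^j.$$

Then $\mathbb E(\zeta_i^j|\mathcal F_{i-1})=0$, and telescoping gives

$$\hat\mu_n-\mu_n=\sum_{i=1}^n\Pi_{i+2,n+2}K_{i+1}\zeta_i. \tag{6}$$

This is not a sum of martingale differences, because $\Pi_{i+2,n+2}$ depends on later choices. We insert the following identity, whose right side also telescopes:

$$I=\Pi_{0,i+2}\Pi_{0,i+2}^*+\sum_{l=1}^{i+2}\Pi_{l,i+2}Q_l\Pi_{l,i+2}^*. \tag{7}$$

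For $0\le c\le n+2$, define the vector of level $c$

$$W_{c,n}=\sum_{i=\max(1,c-2)}^n\Pi^*_{c,i+2}K_{i+1}\zeta_i.$$

Set $W_{n+3,n}=0$ and $\zeta_{-1}=\zeta_0=0$. Substitute (7) into (6), and for each $l$ separate the term $i=l-2$ from the terms $i\ge l-1$. We obtain

$$\hat\mu_n-\mu_n=\Pi_{0,n+2}W_{0,n}+\sum_{l=1}^{n+2}\Pi_{l,n+2}Q_l\big(K_l^*W_{l+1,n}+K_{l-1}\zeta_{l-2}\big). \tag{8}$$

The next lemma bounds the coefficients in (8). It is deterministic, so it holds however the $P_i$ were chosen.

**Lemma 2.** *For any $P_1,\dots,P_{n+2}$, there are $\kappa_1,\dots,\kappa_{n+2}\ge0$ with $\sum_l\kappa_l\le48h+4$ such that*

$$\|\Pi_{l,n+2}Q_l(K_l^*\psi+K_{l-1}\chi)\|\le\kappa_l(\|\psi\|+\|\chi\|)$$

*for all $\psi$ of level $l+1$ and $\chi$ of level $l-1$.*

*Proof.* For $l\in\{n+1,n+2\}$, take $\kappa_l=2$. Now let $l\le n$.

*Step 1: a product of two differences.* Draw $u\sim P_{l-1}$ and $v,v'\sim P_l$ independently. For a vector $\varphi$ of level $l$, put

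$$\alpha(v)=[w(u,v)+w(v,z)],\qquad\beta(v)=\varphi(v)[-w(u,v)].$$

Expanding the definition of $Q_l$ gives

$$(K_lQ_l\varphi)(z)=\mathrm E\,\alpha(v)\big(\beta(v)-\beta(v')\big)=\tfrac12\mathrm E\big(\alpha(v)-\alpha(v')\big)\big(\beta(v)-\beta(v')\big). \tag{9}$$

The first factor on the right is a difference of point masses separated by $\Delta(u,v,v',z)$. The second has one of two forms.

- If $\varphi=K_l^*\psi$, it is an average over $z'\sim P_{l+1}$ of $\psi(z')$ times a difference of point masses separated by $\Delta(u,v,v',z')$.
- If $\varphi=K_{l-1}\chi$, it is an average over $u'\sim P_{l-1}$ of $\chi(u')$ times a difference of point masses separated by $\Delta(u',v,v',z)-\Delta(u,v,v',z)$.

*Step 2: two smoothing factors.* Apply $\Pi_{l+1,n+2}$ to (9) and evaluate at any $y$. This amounts to setting $z=U_{l+1}$ and $U_{n+2}=y$, multiplying by $[\sum_{i=l+1}^{n+1}w(U_i,U_{i+1})]$, and averaging over $U_{l+1},\dots,U_{n+1}$.

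First average over the records indexed by

$$J_l=\{i:\ i\equiv l\ (\mathrm{mod}\ 3),\ l+3\le i\le n\}.$$

This leaves a point mass times $\prod_{i\in J_l}\nu_i$. Color every index red or blue, independently and uniformly. Let $\rho_l$ and $\rho'_l$ be the products of the red and blue factors. They have the same distribution, and together they are independent of $u,u',v,v',z,z'$. Define

$$\kappa_l=\mathrm E\,d_{\rho_l}(\Delta_l)^2,$$

where the average includes the coloring.

Convolve $\rho_l$ with the first difference in (9) and $\rho_l'$ with the second. By (5), the $\psi$ term has $|\cdot|_\Phi$ at most

$$\tfrac12\mathrm E\Big(|\psi(z')|_\Phi\;d_{\rho_l}\big(\Delta(u,v,v',z)\big)\;d_{\rho_l'}\big(\Delta(u,v,v',z')\big)\Big).$$

The first two factors are independent. Applying Cauchy–Schwarz to their product and the third factor bounds this by $\frac12\kappa_l\|\psi\|$.

By subadditivity, the $\chi$ term is at most

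$$\tfrac12\mathrm E\Big(|\chi(u')|_\Phi\;d_{\rho_l}\big(\Delta(u,v,v',z)\big)\Big(d_{\rho'_l}\big(\Delta(u',v,v',z)\big)+d_{\rho'_l}\big(\Delta(u,v,v',z)\big)\Big)\Big).$$

The same argument bounds this by $\kappa_l\|\chi\|$. Both bounds are uniform in $y$.

*Step 3: telescoping.* Define $\rho_l$ by the same formula for $-2\le l\le0$. For $1\le l\le n$, we have $\rho_{l-3}=\nu_l\rho_l$ if $l$ is red, and $\rho_{l-3}=\rho_l$ otherwise. The color of $l$ is independent of $(\nu_l,\rho_l)$. Lemma 1 therefore gives

$$\kappa_l\le8\,\mathrm E\big(\operatorname{Ent}(\nu_l\rho_l)-\operatorname{Ent}(\rho_l)\big)=16\,\mathrm E\big(\operatorname{Ent}(\rho_{l-3})-\operatorname{Ent}(\rho_l)\big).$$

Each residue class modulo 3 contributes at most $16h$. The last two indices contribute 4. □

**Lemma 3.** *If $\varphi$ is any $W_{c,n}$ or $\zeta_i$, and $0<\lambda\le M/2$, then*

$$\mathbb E\cosh(\lambda\|\varphi\|)\le|\Phi|\,e^{\lambda^2\sigma/M}.$$

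*Proof.* Consider $W_{c,n}$. Fix $y\in\mathcal U$ and $f\in\Phi$, and let

$$Y_i^j=\big\langle(\Pi^*_{c,i+2}K_{i+1}\zeta_i^j)(y),f\big\rangle.$$

This is a difference of two averages of $f$, so $|Y_i^j|\le1$. The operators involve only $P_0,\dots,P_{i+2}$, which are $\mathcal F_{i-2}$-measurable. Given $\mathcal F_{i-2}$, the variable $Y_i^j$ is thus a function of $(U_{i-1}^j,U_i^j)$. These pairs are conditionally independent across $j$, with law $P_{i-1}\times P_i$. Hence the $Y_i^j$ are conditionally independent and centered.

*Variance.* With $U_c=y$, fresh records $U_{c+1},\dots,U_{i+2}$, and an independent $z\sim P_{i+1}$, we have

$$(\Pi^*_{c,i+2}K_{i+1}\zeta_i^j)(y)=\mathrm E\;\zeta_i^j(z)\Big[w(z,U_{i+2})-\sum_{l=c}^{i+1}w(U_l,U_{l+1})\Big].$$

Here $\zeta_i^j(z)$ is an average over $v'\sim P_i$ of a difference of point masses separated by $\Delta(U_{i-1}^j,U_i^j,v',z)$.

First average over the $U_l$ with $l\equiv i\pmod3$ and $c+2\le l\le i-3$. This produces the reflection of $\tilde\rho_i=\prod_l\nu_l$, the product over these $l$. Consequently,

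$$|Y_i^j|\le\mathrm E\,d_{\tilde\rho_i}\big(\Delta(U_{i-1}^j,U_i^j,v',z)\big).$$

The measure $\tilde\rho_i$ depends only on fresh records of index at most $i-2$, so it is independent of $\Delta_i$. Jensen's inequality gives

$$\mathbb E\big((Y_i^j)^2\,\big|\,\mathcal F_{i-2}\big)\le\tilde\kappa_i:=\mathrm E\,d_{\tilde\rho_i}(\Delta_i)^2.$$

For $i\ge c+2$, we have $\tilde\rho_{i+3}=\nu_i\tilde\rho_i$. By Lemma 1,

$$\tilde\kappa_i\le8\,\mathrm E\big(\operatorname{Ent}(\tilde\rho_{i+3})-\operatorname{Ent}(\tilde\rho_i)\big).$$

There are at most four other indices, each with $\tilde\kappa_i\le4$. For every realization of the $P_i$, it follows that

$$\sum_i\tilde\kappa_i\le24h+16=\sigma/4.$$

*Concentration.* Let $\bar Y_i=M^{-1}\sum_jY_i^j$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E\big(e^{\pm2\lambda\bar Y_i}\,\big|\,\mathcal F_{i-2}\big)\le e^{4\lambda^2\tilde\kappa_i/M}.$$

Restricted to even $i$, or to odd $i$, the partial products of $\exp(\pm2\lambda\bar Y_i-4\lambda^2\tilde\kappa_i/M)$ therefore form a supermartingale. All indices satisfy $i-2\ge c-4$. Combining the two parities by Cauchy–Schwarz gives

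$$\mathbb E\big(\cosh(\lambda\langle W_{c,n}(y),f\rangle)\,\big|\,\mathcal F_{c-4}\big)\le e^{\lambda^2\sigma/M}. \tag{10}$$

The function $x\mapsto\cosh(\lambda\sqrt x)$ is convex, so

$$\cosh(\lambda\|W_{c,n}\|)\le\sum_yP_c(y)\sum_{f\in\Phi}\cosh(\lambda\langle W_{c,n}(y),f\rangle).$$

Since $P_c$ is $\mathcal F_{c-4}$-measurable, (10) proves the claim for $W_{c,n}$.

For $\zeta_i$, condition on $\mathcal F_{i-1}$, which determines $P_{i+1}$. Then $\langle\zeta_i(y),f\rangle$ is an average of $M$ independent centered variables bounded by 1. The analogue of (10) holds with $e^{\lambda^2/M}$ on the right, and the same convexity argument applies. □

**Completing the proof.** Put $\eta'=\eta/\sigma$ and $\lambda=\eta'M/(2\sigma)$. By Lemma 3 and Markov's inequality, each of the vectors $W_{c,n}$ and $\zeta_i$ has seminorm above $\eta'$ with probability at most

$$2|\Phi|\exp\big(-\eta^2M/(4\sigma^3)\big).$$

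There are at most $5H^2$ such vectors for $n,i\le H$. By (3), all have seminorm at most $\eta'$ with probability at least $1-\delta$. On this event, (8) and Lemma 2 give

$$\|\hat\mu_n-\mu_n\|\le\eta'\big(1+2(48h+4)\big)\le\eta$$

for every $n\le H$. This seminorm dominates the average in the theorem. □

### A.3 PROOF OF COROLLARY 1

We may assume that $s_0$ is not a goal. Set

$$\epsilon'=\epsilon/10,\qquad H=\lceil D/(c\epsilon')\rceil,\qquad\eta=c\epsilon'/4,\qquad\delta=c\epsilon'/H.$$

Let $J^\pi$ be the expected cost of the first $H$ steps, plus a penalty $D$ if no goal has been reached. Let $\hat J^\pi$ be the same quantity with the particle estimates as costs outside the goals.

On the event of Proposition 2, each estimate has relative error at most $\epsilon'$. The exceptional event contributes at most $\delta H=c\epsilon'\le\epsilon'J^\pi$. Hence $|\hat J^\pi-J^\pi|\le2\epsilon'J^\pi$ for every $\pi$.

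A policy with expected total cost $V$ fails to reach a goal by time $H$ with probability at most $V/(cH)$. It therefore has $J^\pi\le(1+\epsilon')V$. Conversely, switching at time $H$ to a policy that minimizes the expected number of remaining steps gives total cost at most $J^\pi$.

Minimizing $\hat J$ by backward induction thus achieves the ratio $(1+\epsilon')(1+2\epsilon')/(1-2\epsilon')\le1+\epsilon$. The running time is computed as in Theorem 2. □

### A.4 PROOF OF THEOREM 3

**Parts (a) and (b).** Under ETH, there is $c_1>0$ such that 3-colorability of $n$-vertex graphs cannot be decided in time $2^{c_1n}$ [Impagliazzo et al., 2001].

Partition the vertices into $\ell=\lceil n/g\rceil$ groups of size at most $g$. Let $\Sigma_i$ be the set of proper colorings of group $i$, which we may assume is nonempty. A *conflict* is a pair $(i,\alpha),(j,\beta)$ with $i<j$, where $\alpha\in\Sigma_i$ and $\beta\in\Sigma_j$ give the ends of some edge the same color. Set

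$$\kappa=p^2(1-p)^{2\ell},\quad H_0=2\ell\lceil3/\kappa\rceil,\quad\gamma=1-\frac1{20H_0},\quad H=100H_0,\quad x=(C_0\ell3^gH)^{-3},$$

where $C_0$ is a large absolute constant.

*The agent.* It starts at hub $h_1$. At hub $h_i$ it chooses $\alpha\in\Sigma_i$, moves to the choice state $(i,\alpha)$, and then moves to $h_{i+1}$, cyclically. Each round of $2\ell$ steps specifies a coloring.

*The observer.* Its prior is uniform, and its model contains additional states that the agent cannot reach.

- Under both types, $h_i$ moves to each $(i,\alpha)$ with probability $x$. Otherwise it moves to a bypass state, which leads to $h_{i+1}$.
- Under $\theta_1$, the state $(i,\alpha)$ moves to $h_{i+1}$.
- Each conflict has its own deterministic detour of $2(j-i)$ steps from $(i,\alpha)$ to $(j,\beta)$, through new states. Under $\theta_2$, the state $(i,\alpha)$ enters each of its detours with probability $20x$, and otherwise moves to $h_{i+1}$.

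The chance of a glance is the same in all states. The odds of $\theta_2$ against $\theta_1$ are therefore a product, over consecutive sightings, of ratios of multi-step transition probabilities. The initial state counts as a sighting.

Call the moves of probability $x$ or $20x$ *rare*. At any state, their total probability is at most $y=20\ell3^gx$. Within $H$ steps, one or more rare moves occur with probability at most $Hy$, and two or more with probability at most $(Hy)^2$. Consider consecutive sightings $s,s'$ up to time $H$.

- If $s'$ is a hub, the path without rare moves reaches it. Both probabilities lie in $[1-Hy,1]$.
- If $s'$ is a choice state, at least one rare move is needed. Under both types, one path has its only rare move at the last step, and its probability lies in $[(1-Hy)x,x]$. Any other path with exactly one rare move is a detour from $s$ to $s'$. Such a path exists only under $\theta_2$, exactly when the two sightings form a conflict within one round, and it has probability $20x$.

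Each ratio is thus 21 for a detected conflict and 1 otherwise, up to relative error $O(Hy+(Hy)^2/x)=O(1/(C_0^3H))$. For large $C_0$, the odds at every time up to $H$ are within a factor 1.1 of $21^{\#\text{detected conflicts}}$.

If the graph is 3-colorable, the agent repeats a proper coloring. Since $\gamma^H<0.01$, we get $V^*\ge0.99/2.1>0.47$.

Otherwise, every round contains a conflict. Given the trajectory, each round detects one with probability at least $\kappa$, independently of the other rounds. By time $H_0$, detection has occurred with probability at least $1-e^{-3}>0.95$. After detection and until time $H$, the reward is below $0.05$. Times before $H_0$ carry weight at most $0.05$, and times after $H$ carry weight at most $0.01$. Hence $V^*\le0.16$. An estimate within $1/10$ therefore decides colorability.

For (a), take $g=\lceil\sqrt{pn}\,\rceil$. For fixed $p$ and large $n$,

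$$L=O\big(g+p\ell+\ln(\ell/p)\big)\le C_1\sqrt{pn},$$

with $C_1$ absolute. The instance is built in time $2^{O(\sqrt n)}$. A running time of $\exp(cL^2/p)\le\exp(cC_1^2n)$ contradicts ETH for small $c$.

For (b), take $g=1$ and $p=1/n$. Then $L=O(\ln n)$, so the stated running time would be $2^{o(n)}$.

**Part (c).** We use the quasi-linear PCP of Dinur [2007] with the linear-size gap reductions of Papadimitriou and Yannakakis [1991]. They give constants $d,c_0>0$ with the following property. Under ETH, for no $c>0$ can one distinguish in time $2^{n^{1-c}}$ whether an $n$-vertex graph of maximum degree $d$ has maximum cut at least $K$ or at most $(1-c_0)K$, where $K=\Theta(n)$ is given.

Let $y=(y_e)$ assign $t$-wise independent uniform signs to the edges, using a sample space of size $n^{O(t)}$ [Alon et al., 1986]. Orient the edges. Let $h_i(y)$ be the sum of $y_e$ over edges leaving $i$, minus the sum over edges entering $i$. Then $|h_i|\le d$.

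If $z\in\{\pm1\}^n$ cuts $u$ edges, then $\sum_iz_ih_i(y)$ is twice a sum of $u$ signs that are $t$-wise independent. By the method of moments, with uniform integrability supplied by the second moment,

$$\mathrm E_y\Big|\sum_iz_ih_i(y)\Big|=2\big(\sqrt{2/\pi}\pm c_0/20\big)\sqrt u$$

once $t$ and $u$ exceed constants depending only on $c_0$. The left side is always at most $2\sqrt u$. Its maximum over $z$ therefore differs by $\Omega(\sqrt n)$ between the two cases.

In the instance, the agent chooses $z_i$ at step $i$ while moving along a fixed path of $n$ steps. The environment then moves it to a random state $y$. There it chooses $a\in\{\pm1\}$ and enters the absorbing state $(y,a)$. Every signal reveals the new state, so $p=1$. At each step $i\le n$, the signal also shows $z_i$ with probability $1/n$.

Choose $2n$ rationals $\rho_{i,z}\in[2,3]$ at mutual distance at least $1/(2n)$. The observer has a uniform prior and uses the following likelihoods at step $i\le n$.

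- The signal showing $z$ has probability $\rho_{i,z}/(8n)$ under $\theta_1$, and $1/(8n)$ under $\theta_2$.
- The signal showing no action has probability $1/4$ under both types.
- The remaining probability goes to a signal that never occurs.

Later signals are uninformative. The final odds of $\theta_1$ are thus 1 if no action was shown, $\rho_{i,z_i}$ if only action $i$ was shown, and at least 4 otherwise.

At $(y,a)$, let the reward be $\frac12+\frac{a\,z\,h_i(y)}{2d}$ at odds $\rho_{i,z}$. Let it be $\frac12$ at odds at most 1 or at least 4, and interpolate linearly in $b(\theta_1)$. At all other states the reward is $\frac12$. Then A2 holds with $\Lambda=O(n)$. With $\gamma=1-1/n$,

$$V^*=\frac12+\frac{\gamma^{n+2}(1-1/n)^{n-1}}{2dn}\max_z\mathrm E_y\Big|\sum_iz_ih_i(y)\Big|.$$

Accuracy $\epsilon=\Theta(n^{-1/2})$ distinguishes the two cases, and $L=O(\ln n)$. The stated running time would be $\exp(n^{1-c/2}\operatorname{polylog}n)$, which contradicts ETH. □
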